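# Sharp Conditions for Bounded Stationary Points in Expected Residual Minimization for Stochastic Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies when the stationary points of the expected residual minimization problem for a stochastic vector variational inequality, and those of its sample average approximations, remain bounded. The mappings are smooth, monotone and Lipschitz continuous, with square-integrable data. We first give a sufficient condition that is valid on every closed convex set. We then construct planar problems whose objectives are uniformly coercive but whose local minimizers escape to infinity. For criteria that are strongly monotone with a prescribed probability, and a regularization parameter no smaller than their modulus, this determines the exact threshold for every number of criteria, apart from the case of equality. Parameters that are safe for one criterion can be unsafe for two. Finally, no other smooth coercive function of the weighted mapping improves the threshold when the number of criteria is unrestricted.

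**Keywords** Stochastic vector variational inequalities · Expected residual minimization · Stationary points · Sample average approximation

**Mathematics Subject Classification** 90C33, 90C15

## 1 Introduction

The vector variational inequality, due to Giannessi [1], is an equilibrium model with several criteria. When its data are random, a point that solves all scenarios rarely exists. For scalar problems, Chen and Fukushima [2] and Luo and Lin [3, 4] dealt with this difficulty by expected residual minimization (ERM). Zhao, Zhang, Yang and Lin [5] extended the approach to the stochastic vector variational inequality (SVVI). They minimize the expectation of Fukushima's regularized gap function [6] jointly over the decision and the weights of the criteria. Robust and D-gap variants were later studied in [7, 8].

The ERM problem and its sample average approximation (SAA) are nonconvex, so an algorithm usually returns only a stationary point. It is shown in [5] that accumulation points of SAA stationary points are stationary, under a constraint qualification. See [8–11] for related consistency results. Whether accumulation points exist is a separate question. Remark 4.2 of [5] names bounded feasibility and uniform coercivity as sufficient conditions, and asks for weaker ones.

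Two special cases are understood. For deterministic problems with positive definite Jacobians, all stationary points are solutions; see [6] and [5, Theorem 2.2]. For affine stochastic problems, convex ERM models are available [12, 13]. We know of no earlier sharp condition for nonlinear stochastic problems.

In this paper, we show that uniform coercivity is not sufficient, even for local minimizers, and we find the condition that should replace it. Suppose that each of the $m$ criteria is monotone and $L$-Lipschitz, and is strongly monotone with modulus $\mu<L$ with probability at least $\nu$. This is the monotonicity hypothesis of [5, Theorem 3.2]. Put $b=\sqrt{L^2-\mu^2}$. When the regularization parameter satisfies $\alpha\ge\mu$, the deciding quantity is

$$\Gamma_m=\nu^2\mu^2-\big(\nu b+(1-\nu)L\big)^2+2b(L-b)\,\sigma_m(\nu).\tag{1}$$

Here $\sigma_m(\nu)$ is the least variance of a convex combination of $m$ Bernoulli variables with mean $\nu$. If $\Gamma_m>0$, the stationary points are bounded. If $\Gamma_m<0$, they can be unbounded.

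For $m=1$, the condition is $2\nu\mu^2>L^2$. As $m\to\infty$, it tightens to $\nu\mu>\nu b+(1-\nu)L$, and no smooth coercive function of the weighted mapping improves this limit. For $\alpha<\min\{\mu,2\nu\mu\}$, we locate the threshold up to an error $\mu^2/(4m^2)$. For gradient mappings with $L\ge3\mu$ and $\alpha<2\nu\mu$, we find a different threshold, which does not depend on $m$.

Our examples represent monotone mappings by complex numbers, an idea familiar from scaled relative graphs [14].

## 2 A Radial Estimate for the Regularized Gap Function

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, let $\Lambda$ be the unit simplex of $\mathbb R^m$, and let $\xi$ be a random vector with values in $\Xi$. For $\lambda\in\Lambda$ and any family $a_1,\dots,a_m$, we write $a_\lambda:=\sum_j\lambda_ja_j$. Given $F_j:\mathbb R^n\times\Xi\to\mathbb R^n$, the SVVI asks for $x\in K$ such that

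$$\big(\langle F_j(x,\xi),y-x\rangle\big)_{j=1}^m\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in K,\ \text{a.e. }\xi .$$

For $\alpha>0$, the regularized gap function is

$$g(x,\lambda,\xi):=\max_{y\in K}\Big\{\langle F_\lambda(x,\xi),x-y\rangle-\frac\alpha2\|x-y\|^2\Big\}.\tag{2}$$

The $G$-norm used in [5] reduces to the Euclidean norm under the substitution $x\mapsto G^{1/2}x$, $F_j\mapsto G^{-1/2}F_j$. With an independent and identically distributed sample $\xi_1,\xi_2,\dots$, the ERM and SAA problems are

$$\min_{K\times\Lambda}\ \theta(x,\lambda):=\mathbb E[g(x,\lambda,\xi)],\tag{3}$$

$$\min_{K\times\Lambda}\ \theta_N(x,\lambda):=\frac1N\sum_{i=1}^Ng(x,\lambda,\xi_i).\tag{4}$$

A feasible point is *stationary* iff the directional derivative of the objective toward every feasible point is non-negative. Local minimizers are stationary, and so are the KKT points considered in [5].

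We use the following assumptions.

**(B1)** Each $F_j$ is measurable in $\xi$ and continuously differentiable in $x$. There is $z\in K$ with $\mathbb E\|F_j(z,\xi)\|^2<\infty$ for all $j$.

**(B2)** There are measurable functions $0\le\mu_j(\xi)\le L_j(\xi)$ with $\mathbb E[L_j^2]<\infty$ such that, for all $x,y\in K$,

$$\langle F_j(x,\xi)-F_j(y,\xi),x-y\rangle\ge\mu_j(\xi)\|x-y\|^2,\qquad\|F_j(x,\xi)-F_j(y,\xi)\|\le L_j(\xi)\|x-y\|.$$

Assumption (A2) of [5] bounds $F_j$ on the whole of $K$. On an unbounded set, this excludes both strong monotonicity and coercivity of $\theta$. We have therefore replaced it by integrability at a single point.

Fix $z$ as in (B1), and put

$$M(\xi):=1+\sum_j\big(L_j(\xi)+\|F_j(z,\xi)\|\big).$$

We often suppress $\xi$ below. Let $J_j$ be the Jacobian of $F_j$. For $x\in K$, define

$$H:=\operatorname{Proj}_K\big(x-\alpha^{-1}F_\lambda(x)\big),\qquad d:=\alpha(x-H),\qquad r:=d-F_\lambda(x).$$

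Then $H$ attains the maximum in (2), and $r$ belongs to the normal cone $N_K(H)$. By [5, 6],

$$\nabla_xg=\alpha^{-1}J_\lambda(x)^Td-r,\qquad\partial g/\partial\lambda_j=\alpha^{-1}\langle F_j(x),d\rangle.\tag{5}$$

Since $\langle r,d\rangle\le0$, we also have

$$\|d\|^2+\|r\|^2\le\|F_\lambda(x)\|^2.\tag{6}$$

Thus, along segments in a bounded subset of $K\times\Lambda$, the derivative of $g$ is dominated by a constant multiple of $M^2$. Such derivatives may therefore be taken under the expectation.

**Lemma 2.1** *For every $\varepsilon>0$, there is $C_\varepsilon$ such that*

$$0\le\langle r,y-z\rangle\le\varepsilon\big(\|r\|^2+\|y-z\|^2\big)+C_\varepsilon,\qquad\forall y\in K,\ r\in N_K(y).$$

*Proof.* The first inequality holds because $z\in K$. Suppose that the second fails. Then there are $y_k\in K$ and $r_k\in N_K(y_k)$ such that

$$\langle r_k,y_k-z\rangle>\varepsilon t_k^2+k,\qquad\text{where } t_k^2:=\|r_k\|^2+\|y_k-z\|^2.$$

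Hence $t_k\to\infty$. Along a subsequence, $(r_k,y_k-z)/t_k\to(\bar r,\bar y)$ with $\langle\bar r,\bar y\rangle\ge\varepsilon$. The vector $\bar y$ is a recession direction of $K$, so $y_k+\bar y\in K$ and $\langle r_k,\bar y\rangle\le0$. This gives $\langle\bar r,\bar y\rangle\le0$, a contradiction. □

**Lemma 2.2** *Suppose that (B1) and (B2) hold. For $x\in K$, put $u:=x-z$, $v_j:=J_j(x)u$ and $w_j:=F_j(x)-F_j(z)$. For every $\varepsilon>0$, there is $R$ such that*

$$\alpha\langle\nabla_xg,u\rangle\ge\delta\langle v_\lambda+w_\lambda,u\rangle-\delta^2\|u\|^2-\tfrac14\|v_\lambda-w_\lambda\|^2-\varepsilon M^2\|u\|^2\tag{7}$$

*whenever $\|u\|\ge R$, $\lambda\in\Lambda$, $\xi\in\Xi$ and $\delta\in[0,\alpha]$.*

*Proof.* Write $f:=F_\lambda(x)=d-r$ and $v:=v_\lambda$. By (5), the left side of (7) equals $\langle d,v\rangle-\alpha\langle r,u\rangle$. Expanding the square shows that this is equal to

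$$\Big\|d-\delta u-\frac{f-v}2\Big\|^2+\delta\langle f+v,u\rangle-\delta^2\|u\|^2-\frac14\|f-v\|^2-\langle r,d+(\alpha-2\delta)u\rangle.\tag{8}$$

In the last term, we have

$$d+(\alpha-2\delta)u=2(\alpha-\delta)(x-H)+(\alpha-2\delta)(H-z).$$

Since $\langle r,x-H\rangle\le0\le\langle r,H-z\rangle$, the last term of (8), with its sign, is at least $-\alpha\langle r,H-z\rangle$.

Let $\|u\|\ge1$. Then $\|f\|\le M\|u\|$, so (6) gives $\|r\|\le M\|u\|$ and $\|H-z\|\le(1+\alpha^{-1})M\|u\|$. By Lemma 2.1 and $M\ge1$,

$$\alpha\langle r,H-z\rangle\le\frac\varepsilon2M^2\|u\|^2$$

as soon as $\|u\|$ exceeds a bound independent of $\lambda$ and $\xi$.

Finally, $\|f-w_\lambda\|\le M$ and $\|v-w_\lambda\|\le2M\|u\|$. Replacing $f$ by $w_\lambda$ in the second and fourth terms of (8) therefore costs at most $(\alpha+2)M^2\|u\|$. This is at most $\frac\varepsilon2M^2\|u\|^2$ for large $\|u\|$. Dropping the first term of (8) gives (7). □

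## 3 Boundedness of Stationary Points

For $s\ge0$, consider the Huber function

$$h(s):=\max_{0\le\delta\le\alpha}(2\delta s-\delta^2)=\begin{cases}s^2,&s\le\alpha,\\2\alpha s-\alpha^2,&s\ge\alpha.\end{cases}$$

Put $b_j:=\sqrt{L_j^2-\mu_j^2}$ and

$$\Delta:=\min_{\lambda\in\Lambda}\mathbb E\big[h(\mu_\lambda)-b_\lambda^2\big].$$

**Theorem 3.1** *Suppose that (B1) and (B2) hold and $\Delta>0$. Then there is a compact set that contains all stationary points of (3) and, with probability one, all stationary points of (4) for all large $N$. With probability one, every sequence $(x^N,\lambda^N)$ of stationary points of (4) has accumulation points, and all of them are stationary to (3).*

*Proof.* We use the notation of Lemma 2.2. By (B2),

$$\langle w_j,u\rangle\ge\mu_j\|u\|^2,\qquad\|w_j\|\le L_j\|u\|.$$

Differentiating along the segment from $x$ to $z$ gives the same bounds for $v_j$. Hence $\|v_j+w_j\|\ge2\mu_j\|u\|$, and

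$$\|v_j-w_j\|^2=2\|v_j\|^2+2\|w_j\|^2-\|v_j+w_j\|^2\le4b_j^2\|u\|^2.$$

It follows that $\|v_\lambda-w_\lambda\|\le2b_\lambda\|u\|$. Taking $\delta=\min\{\mu_\lambda,\alpha\}$ in (7), we obtain

$$\alpha\langle\nabla_xg,u\rangle\ge\big(h(\mu_\lambda)-b_\lambda^2-\varepsilon M^2\big)\|u\|^2\qquad\text{for }\|u\|\ge R.\tag{9}$$

Choose $\varepsilon$ with $\varepsilon\mathbb E[M^2]\le\Delta/2$. The coefficient in (9) then has expectation at least $\Delta/2$ for every $\lambda$.

We now apply the uniform law of large numbers [15, Theorem 7.48]. It states that the sample averages of a random continuous function on a compact set, dominated by an integrable function, converge uniformly to its expectation with probability one. Thus, for large $N$, the sample average of the coefficient is positive on all of $\Lambda$. Both $\theta$ and $\theta_N$ then have a negative derivative from $(x,\lambda)$ toward $(z,\lambda)$ whenever $\|x-z\|\ge R$. This proves the first assertion.

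For the second, apply the same law to the derivative of $g$ at $(x,\lambda)$ toward $(x',\lambda')$, on an increasing sequence of compact sets exhausting $(K\times\Lambda)^2$. The stationarity inequalities then pass to the limit. □

We next specialize to the monotonicity hypothesis of [5]. Fix $0<\mu<L$ and $0<\nu\le1$.

**Definition 3.1** The class $\mathcal P_m$ consists of all problems with $m$ criteria, with any $n$ and $K$, that satisfy (B1) and (B2) with $L_j=L$ and $\mu_j=\mu\mathbf 1_{V_j}$, where $\mathbb P(V_j)\ge\nu$ for each $j$.

With $b=\sqrt{L^2-\mu^2}$ and $p\in[0,1]$, put

$$\beta(p):=pb+(1-p)L,\qquad q(p):=h(\mu p)-\beta(p)^2.$$

Define

$$\Gamma_m:=\min\mathbb E[q(X_\lambda)],\qquad\sigma_m(\nu):=\min\operatorname{Var}(X_\lambda).\tag{10}$$

Both minima run over $\lambda\in\Lambda$ and over all laws of $X\in\{0,1\}^m$ with $\mathbb E[X_j]=\nu$ for each $j$. They are attained by compactness. If $\alpha\ge\mu$, then $q$ is a quadratic with leading coefficient $\mu^2-(L-b)^2=2b(L-b)>0$, so that $\Gamma_m$ is given by (1).

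**Corollary 3.1** *If $\Gamma_m>0$, the conclusions of Theorem 3.1 hold for every problem in $\mathcal P_m$.*

*Proof.* With $X_j=\mathbf 1_{V_j}$, we have $h(\mu_\lambda)-b_\lambda^2=q(X_\lambda)$. Multiplying each $X_j$ by an independent Bernoulli variable reduces its mean to $\nu$. Since $q$ is increasing, we get $\Delta\ge\Gamma_m$. □

## 4 Sharpness Analysis

### 4.1 Local Minimizers Escaping to Infinity

**Definition 4.1** A problem is *divergent* iff it has the following properties.

(i) $K$ is $\mathbb R^2$ or $\mathbb R_+\times\mathbb R$, the set $\Xi$ is finite, and each $F_j(\cdot,\xi)$ is $C^\infty$ and vanishes at $0$.

(ii) There is $c>0$ such that $g(x,\lambda,\xi)\ge c\|x\|^2$ on $K\times\Lambda\times\Xi$.

(iii) The local minimizers of (3) form an unbounded set. With probability one, so do those of (4) for each large $N$.

In a divergent problem, the origin solves every scenario, and all SAA objectives are uniformly coercive. Nevertheless, one can select SAA local minimizers that have no accumulation point. They are KKT points, since the constraints are linear.

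**Lemma 4.1** *Let $\mu_j,L_j,s_j,t_j$ $(j=1,\dots,m)$ be non-negative random variables with finitely many values, such that $\mu_j<s_j$ and $s_j^2+t_j^2<L_j^2$. Fix $\bar\lambda\in\Lambda$, and put $s:=s_{\bar\lambda}$ and $t:=t_{\bar\lambda}$. Let either $K=\mathbb R^2$ and $\delta:=s$, or $K=\mathbb R_+\times\mathbb R$ and $\delta:=\min\{s,\alpha\}$. Suppose that*

(a) *$\mathbb E[2\delta s-\delta^2-t^2]=0$;*

(b) *$\mathbb E[s_j]$, $\mathbb E[s_j\delta]$ and $\mathbb E[t_jt]$ do not depend on $j$;*

(c) *$K=\mathbb R^2$ or $\alpha<2\mathbb E[s]$.*

*Then there is a divergent problem on $K$ that satisfies (B2) with the moduli $\mu_j,L_j$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Given $\varepsilon>0$, choose a smooth function $\chi:[0,\infty[\,\to[0,1]$ and $\rho>0$ such that

$$\chi=1\text{ on }[0,\rho],\qquad\chi=0\text{ on }[\tfrac12,\infty[,\qquad|a\chi'(a)|+|a^2\chi''(a)|\le\varepsilon\ \ \forall a.\tag{11}$$

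A fixed smooth step function of $\log(2a)/A$, with $A$ large, has these properties. Define

$$T(x):=ix-2i\sum_{k\ge0}\chi\big(4^{-k}|x-4^k|\big)(x-4^k).$$

The terms of the sum have disjoint supports. By (11), the Jacobian of $T$ at any point is within $2\varepsilon$ of multiplication by a number in $i[-1,1]$.

Let $\xi$ consist of the given random variables and an independent fair sign $e$. Set

$$F_j(x,\xi):=s_jx+e\,t_jT(x).$$

This mapping has monotonicity modulus at least $s_j-2\varepsilon t_j$ and Lipschitz constant at most $(s_j^2+t_j^2)^{1/2}+2\varepsilon t_j$. For small $\varepsilon$, (B2) holds, and all the mappings have a common modulus $c_0>0$. Property (i) is clear. Taking $y=(1-\min\{1,c_0/\alpha\})x$ in (2) gives (ii).

We turn to (iii). If $K=\mathbb R^2$, then $g=\|F_\lambda\|^2/(2\alpha)$, and the local minimizers do not depend on $\alpha$. We may therefore assume $\alpha<2\mathbb E[s]$ in both cases. On the disc $D:=\{1+y:|y|\le\rho\}\subset\operatorname{int}K$, we have

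$$F_j(1+y)=s_j+iet_j+(s_j-iet_j)y.$$

At $(1,\bar\lambda)$, the maximizer in (2) is $1-d/\alpha$, where $d=\delta+iet$. Using this same point in (2) at $(1+y,\lambda)$ gives

$$\theta(1+y,\lambda)\ge\sum_j\lambda_j\ell_j(y),\qquad\ell_j(y):=\mathbb E\Big[\Big\langle F_j(1+y),y+\frac d\alpha\Big\rangle-\frac\alpha2\Big|y+\frac d\alpha\Big|^2\Big],$$

with equality when $y=0$ and $\lambda=\bar\lambda$. Terms that are odd in $e$ have mean zero, so

$$\ell_j(y)=\mathbb E\Big[\frac{s_j\delta+t_jt}\alpha-\frac{|d|^2}{2\alpha}\Big]+\mathbb E\Big[s_j-\delta+\frac{s_j\delta-t_jt}\alpha\Big]\operatorname{Re}y+\Big(\mathbb E[s_j]-\frac\alpha2\Big)|y|^2.\tag{12}$$

By (b), these coefficients are independent of $j$, and so equal their $\bar\lambda$-averages. Since $(\alpha-\delta)(s-\delta)=0$, the average of the linear coefficient is $\alpha^{-1}\mathbb E[2\delta s-\delta^2-t^2]$. This vanishes by (a). Hence

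$$\theta(x,\lambda)\ge\theta(1,\bar\lambda)+\Big(\mathbb E[s]-\frac\alpha2\Big)|x-1|^2,\qquad\forall(x,\lambda)\in D\times\Lambda.\tag{13}$$

In particular, $(1,\bar\lambda)$ is a local minimizer of (3).

With probability one, $\theta_N\to\theta$ uniformly on $D\times\Lambda$. By (13), for large $N$, any minimizer $(x^N,\lambda^N)$ of $\theta_N$ on this set has $x^N\in\operatorname{int}D$. It is thus a local minimizer of (4).

Finally, $K$ is a cone, and $F_j(4^kx)=4^kF_j(x)$ for $x\in D$. Therefore

$$g(4^kx,\lambda,\xi)=16^kg(x,\lambda,\xi),\qquad x\in D,\ k\ge0.$$

It follows that $(4^k,\bar\lambda)$ and $(4^kx^N,\lambda^N)$ are local minimizers of (3) and (4), respectively, for every $k\ge0$. □

### 4.2 Dependence on the Number of Criteria

Condition (b) is what makes the points in Lemma 4.1 stationary in the weights as well as in $x$. When $\alpha\ge\mu$, it follows from optimality in (10).

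**Theorem 4.1** *The class $\mathcal P_m$ contains a divergent problem in each of the following cases:*

(i) *$\alpha\ge\mu$ and $\Gamma_m<0$;*

(ii) *$\alpha<2\nu\mu$, $m=1$ and $\Gamma_1<0$;*

(iii) *$\alpha<2\nu\mu$ and $\Gamma_m<-\mu^2/(4m^2)$.*

*In case (i), one can take $K=\mathbb R^2$, and the problem is then divergent for every $\alpha>0$.*

*Proof.* Let $(\bar\lambda,X)$ attain $\Gamma_m$, and put $p:=X_{\bar\lambda}$.

(i) In this case, $\bar\lambda$ minimizes $\mathbb E[X_\lambda^2]$ over $\Lambda$. Hence $\mathbb E[X_jp]$ takes the same value for all $j$ with $\bar\lambda_j>0$. Replace each $X_j$ of zero weight by one of positive weight. This leaves $p$ unchanged and makes $\mathbb E[X_jp]$ independent of $j$. For $\gamma>0$, set

$$\mu_j:=\mu X_j,\qquad L_j:=L,\qquad s_j:=\mu X_j+\gamma,\qquad t_j:=\tau\beta(X_j),\tag{14}$$

where $\tau>0$ is given by $\tau^2=\mathbb E[(\mu p+\gamma)^2]/\mathbb E[\beta(p)^2]$.

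Since $\Gamma_m<0$, the limit of $\tau$ as $\gamma\downarrow0$ is less than one. Moreover, $\mu^2X_j^2+\beta(X_j)^2=L^2$ and $\beta(X_j)>0$. Thus $s_j^2+t_j^2<L^2$ for small $\gamma$.

Take $K=\mathbb R^2$ in Lemma 4.1. Condition (a) holds by the choice of $\tau$. Condition (b) holds because $s_j,t_j$ are affine in $X_j$, and $\delta,t$ are affine in $p$. The lemma gives the required problem. As $g=\|F_\lambda\|^2/(2\alpha)$, its divergence does not depend on $\alpha$.

(ii) and (iii). We first arrange that $X$ is exchangeable, $\bar\lambda$ is uniform and $\mathbb E[q(p)]<0$. In case (ii), this already holds.

In case (iii), round $p$ randomly to an adjacent multiple $p'$ of $1/m$, in such a way that $\mathbb E[p'\mid p]=p$. The function $a\mapsto q(a)-\mu^2a^2$ is concave. By Jensen's inequality,

$$\mathbb E[q(p')]\le\mathbb E[q(p)]+\mu^2\mathbb E[(p'-p)^2]\le\Gamma_m+\frac{\mu^2}{4m^2}<0.$$

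Redefine $X$ as the indicator vector of a uniformly chosen subset of $\{1,\dots,m\}$ of size $mp'$, and take $\bar\lambda$ uniform. Then $\mathbb E[X_j]=\nu$, and the new $p$ equals $p'$.

Now use (14) with $\tau^2=\mathbb E[h(\mu p+\gamma)]/\mathbb E[\beta(p)^2]$, and take $K=\mathbb R_+\times\mathbb R$. As before, $s_j^2+t_j^2<L^2$ for small $\gamma$, and (a) holds. Exchangeability gives (b), and $\alpha<2\nu\mu<2\mathbb E[s]$ gives (c). Lemma 4.1 completes the proof. □

**Remark 4.1** Rounding the constant $\nu$ as above shows that $\sigma_m(\nu)\le1/(4m^2)$. So, for $\alpha\ge\mu$, boundedness holds for all $m$ if

$$\nu\mu>\nu b+(1-\nu)L,\tag{15}$$

and fails for all large $m$ under the opposite strict inequality. For a single criterion, (1) reduces to $\Gamma_1=2\nu\mu^2-L^2$.

If $\eta:=1-\nu\le1/m$, the variance is explicit: $\sigma_m(\nu)=\eta/m-\eta^2$. Indeed,

$$\mathbb E[(1-X_\lambda)^2]\ge\eta\sum_j\lambda_j^2\ge\eta/m,$$

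with equality for uniform weights and disjoint events $\{X_j=0\}$.

**Example 4.1** Let $\mu=\alpha=4$, $L=5$ and $\nu=4/5$. Then $\alpha<2\nu\mu$, as required in [5, Theorem 3.2]. Formula (1) gives

$$\Gamma_1=\tfrac35,\qquad\Gamma_2=-\tfrac35.$$

Every scalar problem with these parameters has a bounded set of stationary points, in any dimension and on any closed convex set. With two criteria, there is a divergent problem in the plane.

### 4.3 Other Residual Functions

Without constraints, the regularized gap function and the D-gap function are multiples of $\|F_\lambda\|^2$. One might hope to weaken (15) by choosing another function of $F_\lambda$. The next result rules this out.

**Theorem 4.2** *Suppose that $\nu\mu<\nu b+(1-\nu)L$. Then there is $m$ with the following property. For every coercive, continuously differentiable $\phi:\mathbb R^2\to\mathbb R$, there is a problem in $\mathcal P_m$, with $K=\mathbb R^2$ and $F_j(0,\xi)=0$, such that $\mathbb E[\phi(F_\lambda(x,\xi))]$ has an unbounded set of stationary points on $K\times\Lambda$.*

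*Proof.* Choose a rational $\nu'\in[\nu,1]$ with $\nu'\mu<\beta(\nu')$, and $m$ such that $m\nu'$ is an integer. Let $X$ indicate a uniformly chosen subset of size $m\nu'$, and let $\bar\lambda$ be uniform. In (14), choose $\tau<1$ close to one, and then $\gamma$ small. Then $s_j^2+t_j^2<L^2$, and the averages $s,t$ are constants with $0<s<t$.

Let $\zeta$ be uniform on $[0,1]$ and independent of $X$. Put $\xi=(X,\zeta)$ and

$$F_j(x,\xi):=s_jx+t_jT(x,\zeta),$$

where $T$ is specified below. Since $F_{\bar\lambda}=sx+tT=\mathbb E[F_j\mid\zeta]$ for each $j$, the partial derivatives of the objective in the weights coincide at $\bar\lambda$. It thus suffices to find an unbounded set of points $x$ with

$$\mathbb E\big[J_{\bar\lambda}(x)^T\nabla\phi(F_{\bar\lambda}(x))\big]=0.\tag{16}$$

If the zeros of $\nabla\phi$ are unbounded, take $T=0$. Otherwise, we use the following fact [16]: the gradient of a coercive $C^1$ function with bounded critical set has degree one on all large balls. For large $R$, the vector $\nabla\phi(Re^{i\psi})$ therefore has a continuous argument $\Theta(\psi)$ such that $\Theta(\psi)-\psi$ is $2\pi$-periodic.

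Put $\omega:=\arctan(t/s)$. The continuous function $\Theta(\psi+\omega)-\Theta(\psi-\omega)$ has mean $2\omega$, so it takes this value at some $\psi$. Let

$$x:=Re^{i\psi}/|s+it|,\qquad c:=s^2/t^2<1.$$

The numbers $s\pm ict$ have arguments $\pm(\pi/2-\omega)$. Hence the two nonzero vectors

$$(s\pm ict)\,\nabla\phi\big((s\pm it)x\big)\tag{17}$$

point in opposite directions, and a convex combination of them vanishes. Letting $R\to\infty$, we obtain such points $x_k$ with $|x_k|\to\infty$. Let $a_k$ be the coefficient of the vector with the upper sign.

Take $\chi$ as in (11). Also take a smooth $\tilde\chi:\,]0,\infty[\,\to[0,1]$ with compact support, equal to one on $[\frac12,\frac32]$, such that $|a\tilde\chi'(a)|\le\varepsilon$. Define

$$T_k(y):=i\tilde\chi\Big(\frac{|y|}{|x_k|}\Big)y-i(1+c)\chi\Big(\frac{|y-x_k|}{|x_k|}\Big)(y-x_k),\qquad T_k(0):=0.$$

After passing to a subsequence, the supports of the $T_k$ are disjoint. Let $T(y,\zeta):=\sum_ke_k(\zeta)T_k(y)$, where $e_k=1$ if $\zeta\le a_k$ and $e_k=-1$ otherwise.

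The Jacobian of $T$ is again within $2\varepsilon$ of $i[-1,1]$, so the problem belongs to $\mathcal P_m$ for small $\varepsilon$. At $x_k$, we have $F_{\bar\lambda}=(s+ie_kt)x_k$, and $J_{\bar\lambda}^T$ is multiplication by $s+ie_kct$. By (17) and the choice of $a_k$, equation (16) holds at every $x_k$. □

### 4.4 Gradient Mappings

The preceding examples have nonsymmetric Jacobians. We finally consider problems that come from convex vector optimization. Let $\mathcal G_m\subset\mathcal P_m$ consist of the problems with $F_j=\nabla f_j$ and $\mu\mathbf 1_{V_j}I\preceq\nabla^2f_j\preceq LI$ on $K$. Put

$$\hat q(p):=2h\Big(\frac{L+\mu p}4\Big)-\frac{(L-\mu p)^2}4,\qquad\hat\Gamma:=\nu\hat q(1)+(1-\nu)\hat q(0).$$

**Theorem 4.3** *If $\hat\Gamma>0$, the conclusions of Theorem 3.1 hold on $\mathcal G_m$ for every $m$. If $\hat\Gamma<0$, $L\ge3\mu$ and $\alpha<2\nu\mu$, then $\mathcal G_m$ contains a divergent problem for every $m$.*

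*Proof.* Put $p:=\sum_j\lambda_j\mathbf 1_{V_j}$, $c:=(L+\mu p)/2$ and $\kappa:=(L-\mu p)/2$. In Lemma 2.2, both $v_\lambda$ and $w_\lambda$ lie within $\kappa\|u\|$ of $cu$. With $y:=(v_\lambda+w_\lambda)/2-cu$, the parallelogram law gives

$$\tfrac14\|v_\lambda-w_\lambda\|^2\le\kappa^2\|u\|^2-\|y\|^2.$$

The sum of the first three terms on the right of (7) is therefore at least

$$(2\delta c-2\delta^2-\kappa^2)\|u\|^2+\|y+\delta u\|^2.$$

For $\delta=\min\{\alpha,c/2\}$, this is at least $\hat q(p)\|u\|^2$.

The function $\hat q$ is increasing. It is also concave, since it is $C^1$ and piecewise quadratic with $\hat q''\le-\mu^2/4$. Thus $\mathbb E[\hat q(p)]\ge\hat\Gamma$, and the proof of Theorem 3.1 gives the first assertion.

For the second, let all criteria coincide, so that $p$ is a Bernoulli variable with mean $\nu$. Put $\delta_0:=\min\{\alpha,c/2\}$. The assumption $L\ge3\mu$ ensures that $\delta_0\le\kappa$. For $\tau\in[0,1]$, let

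$$s:=c-\tau\delta_0,\qquad t:=\tau\sqrt{\kappa^2-\delta_0^2}.$$

The quantity $\mathbb E[h(s)-t^2]$ is positive at $\tau=0$. At $\tau=1$, we have $\min\{s,\alpha\}=\delta_0$, so it equals $\hat\Gamma<0$. Fix $\tau\in\,]0,1[$ at which it vanishes. With an independent fair sign $e$, define

$$f(x):=\frac{sx_1^2+(2c-s)x_2^2}2+et\Big(x_1x_2-2\sum_{k\ge0}\chi\big(4^{-k}|x-4^k|\big)(x_1-4^k)x_2\Big).$$

By (11), the Hessian of $f$ is within $O(\varepsilon)$ of a symmetric matrix with diagonal $(s,2c-s)$ and off-diagonal entry in $[-t,t]$. The eigenvalues of that matrix lie in $[c-\tau\kappa,c+\tau\kappa]$. For small $\varepsilon$, the problem therefore belongs to $\mathcal G_m$ and is uniformly strongly monotone. On $D$,

$$\nabla f(1+y)=\begin{pmatrix}s\\et\end{pmatrix}+\begin{pmatrix}s&-et\\-et&2c-s\end{pmatrix}y.$$

Take $K=\mathbb R_+\times\mathbb R$ and $\delta=\min\{s,\alpha\}$. The constant and linear terms of (12) are unchanged, and the linear term vanishes by the choice of $\tau$. The quadratic term is at least $(\nu\mu-\alpha/2)|y|^2$. The rest of the proof of Lemma 4.1 now applies. □

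**Remark 4.2** For $\alpha\ge(L+\mu)/4$, the condition $\hat\Gamma>0$ reads $\nu\mu(6L-\mu)>L^2$. When $\nu=1$, it becomes $L/\mu<3+2\sqrt2$. This constant is known from Strang's condition [17] for positive definiteness of $AB+BA$, which accounts for the unconstrained case with $\nu=1$.

## 5 Conclusions

We have given a condition, valid on every closed convex set, under which the SAA stationary points of a smooth, monotone and Lipschitz SVVI have accumulation points. Uniform coercivity cannot replace it. On the class $\mathcal P_m$ with $\alpha\ge\mu$, the threshold (1) is exact for each $m$. Its limit (15) cannot be improved by changing $\alpha$ or by using another smooth coercive function of the weighted mapping. We have not settled the cases of equality, the range $-\mu^2/(4m^2)\le\Gamma_m<0$ when $\alpha<\mu$ and $m\ge2$, or the exact threshold for gradient mappings outside the range of Theorem 4.3.
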